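# Continuity and locking of computational entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropy of a source barely changes when the source is slightly perturbed. We ask whether the same holds for the computational entropy of Meyer et al., which is defined through non-uniform tests with polynomially many copies and gates and is known to be insensitive to negligible perturbations. For states that are classical outside of $O(\log n)$ qubits, we prove a computational Fannes inequality. For general states it fails almost maximally, assuming that learning parity with noise (LPN) is hard for quantum circuits. For any constants $c,\delta>0$, we construct a state on at most $n+n^\delta$ qubits whose computational entropy is at most $n^\delta$, but rises to at least $n$ when one bit is flipped with probability $n^{-c}$ or discarded. The construction also violates concavity and yields two nearly incompressible sources whose product compresses almost completely. Corresponding jumps occur in efficient compression, computational distillable entanglement and the computational Rains bound. Our states have superpolynomial gate complexity, which can be chosen arbitrarily close to polynomial.

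---

No source is known exactly, so information theory is useful only because its quantities are stable. For the von Neumann entropy, stability is expressed by the Fannes–Audenaert inequality [2]. Two $n$-qubit states at trace distance at most $\epsilon\le 1/2$ obey

$$|S(\rho)-S(\rho')|\le \epsilon n+h_2(\epsilon), \tag{1}$$

where $h_2$ is the binary entropy. Entropy is also concave and additive, and discarding a qubit changes it by at most one.

Meyer et al. [1] developed an asymptotic information theory for observers with polynomial resources. It is built on the computational relative entropy $\underline D$, from which a computational entropy $\underline S$ is derived. Its stability principle is *computational smoothing*: states that efficient observers distinguish only with negligible advantage have the same computational entropy. This says nothing about an error rate of $n^{-100}$, and one would expect it to be the limiting case of an inequality like (1).

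In this work, we determine how far computational smoothing extends. For nearly classical states, the expectation is correct. For general quantum states, under a standard cryptographic assumption, it is wrong at every inverse-polynomial distance. Stability thus survives a bounded observer if the source is classical, and a quantum source if the observer is unbounded, but fails when both features are present.

### Related works

The closest earlier results are computational smoothing and the catalysis example of Ref. [1, Theorems F.3 and F.9]. The latter is unconditional and shows that a random state, appended to both arguments, can raise $\underline D$ by a constant. For the entropy, the second argument is the identity, so a test cannot trust an appended state. Yángüez, Hahn and Kochanowski [3] prove a continuity bound for a different quantity, a resource measure built from efficient binary measurements. Chen et al. [4] prove a single-copy leakage chain rule for classical sources with $O(\log n)$ qubits of leakage. The separations in Refs. [5] compare bounded with unbounded observers, whereas we compare neighboring states for the same observer. The notion of locking comes from Refs. [6, 7]. We know of no earlier continuity bound or counterexample for $\underline S$ at non-negligible distance.

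Our construction combines known ingredients. These are the featurelessness of random states for small circuits [8] (also used in [1, Lemma F.5]), quantum reference frames [9], comparison by swap tests [10], and LPN encryption with its security under related keys [11]. Our positive result adapts the duality arguments of classical pseudoentropy [12].

## I. Technical contributions

We use the model of Ref. [1], in which circuits may depend arbitrarily on $n$ but receive no quantum advice. Informally, $\underline S(\rho)$ is the smallest rate $\frac1m\log\operatorname{Tr}\Lambda$ of an efficient test $\Lambda$ that accepts $\rho^{\otimes m}$, for polynomial $m$. The symbols $\lesssim$ and $\simeq$ ignore negligible terms. Appendix A gives the definitions and the LPN assumption.

### A. One noisy bit

Let $\mathcal N_p$ flip the bit $B$ with probability $p$.

**Theorem 1 (Discontinuity and locking).** *Assume LPN. Let $c,\delta>0$ be constants and let $q=\omega(\log n)$. There is a state $\rho^{AB}$ on at most $n+n^\delta$ qubits, of gate complexity at most $2^q$, in which $B$ is a single classical bit and:*

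1. *$\underline S(\rho^{AB})\le n^\delta$.*
2. *$\underline S(\mathcal N_p[\rho^{AB}])\gtrsim n$ whenever $n^{-c}\le p\le 1/2$.*
3. *$\underline S(\rho^A)\gtrsim n$.*
4. *$\rho^{AB}=(1-v)\rho_0+v\rho_1$ for states $\rho_0,\rho_1$ with $v\le n^{-c}$ and $\underline S(\rho_0)\gtrsim n$.*

*Under subexponential LPN, $n^\delta$ can be replaced by $\operatorname{polylog}(n)$, and these states are classical outside of $\operatorname{polylog}(n)$ qubits.*

By item 2, two states at trace distance at most $n^{-c}$ can have nearly minimal and nearly maximal computational entropy. Item 3 violates the Araki–Lieb inequality, and item 4 violates concavity, by almost the size of the system.

The idea is that noiseless parity equations are easy to solve and noisy ones are hard. This alone cannot give an example, because any fixed secret of a source can be written into a non-uniform circuit. We therefore hide the secret in a reference frame.

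Each copy carries a fresh key, and each key bit is written as one of two fixed random vectors. Swap tests reveal the differences between the keys of different copies, but no small circuit can know which vector stands for zero. To the observer, all keys are shifted by a common unknown string that cannot be hardwired. The bit $B$ supplies parity equations for this string, and solving them exposes the structure of the rest of the state.

### B. Catalysis and non-additivity

**Theorem 2.** *Under the assumptions of Theorem 1:*

1. *There is a state $\tau$ on at most $q$ qubits with $\underline S(\rho^A\otimes\tau)\le n^\delta$, although $\underline S(\rho^A)\gtrsim n$.*
2. *There are states $\mu_1,\mu_2$, each on at most $n+n^\delta$ qubits, with*
$$\underline S(\mu_1)\gtrsim n,\qquad \underline S(\mu_2)\gtrsim n,\qquad \underline S(\mu_1\otimes\mu_2)\le n^\delta .$$

*The size of the catalyst is optimal: unconditionally, $\underline S(\rho\otimes\tau)\gtrsim\underline S(\rho)$ for every $\rho$ and every $\tau$ on $O(\log n)$ qubits.*

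### C. A computational Fannes inequality

**Theorem 3.** *Let $\rho,\rho'$ be $n$-qubit states that are both classical on their first $n-w$ qubits, with $w=O(\log n)$. Let $0\le\epsilon(n)\le1/2$. Suppose that every efficient single-copy test distinguishes $\rho$ from $\rho'$ with advantage at most $\epsilon+\operatorname{negl}(n)$. Then*

$$\underline S(\rho')\lesssim\underline S(\rho)+\epsilon n+h_2(\epsilon).$$

This needs no assumption, and the states may have any complexity. Under subexponential LPN, Theorems 1 and 3 place the breakdown of continuity between logarithmically and polylogarithmically many non-classical qubits.

## II. Applications

Call a state in Theorem 1 or in items 1 and 2 of Theorem 2 *low* if its computational entropy is stated to be at most $n^\delta$, and *high* if it is stated to be at least $n$. Both corollaries below assume LPN.

### A. Compression

The jumps do not depend on defining entropy through tests.

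**Corollary 4.** *For every sufficiently large polynomial $m$, an efficient encoder and decoder compress $m$ copies of a low state into $n^\delta m$ qubits with entanglement fidelity $1-\operatorname{negl}(n)$. For a high state, every efficient scheme with entanglement fidelity at least $1/2$ needs at least $nm-2$ qubits for large $n$.*

Every high state is also computationally indistinguishable from a state of von Neumann entropy at least $n$. The same failures therefore affect any notion of entropy that lies between this pseudoentropy and the efficient compression rate.

### B. Entanglement

Our states contain a classical *payload* $y$ of $L\in\{n,2n\}$ bits. Replace it by $(Z^y\otimes\mathbb I)|\Phi\rangle^{\otimes L}$, where $|\Phi\rangle$ is an ebit. Give the second halves to Bob and everything else to Alice.

**Corollary 5.** *After this replacement, the computational distillable entanglement $\underline E_D$ and the computational Rains bound $\underline R$ of Ref. [1] satisfy $\underline E_D\simeq\underline R\simeq0$ for high states and $\underline R\gtrsim\underline E_D\gtrsim n$ for low states.*

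Both quantities are therefore discontinuous, lockable and can be superactivated. For comparison, the unbounded relative entropy of entanglement drops by at most two when a qubit is discarded [7].

## III. Conclusions and outlook

Computational smoothing extends to a Fannes inequality for nearly classical sources. Under LPN, it extends to no inverse-polynomial radius for general quantum sources. Several questions remain.

*Efficiently preparable states.* Our examples have complexity $n^{\omega(1)}$. This is necessary for the catalyst, but we do not know whether continuity can fail for states of polynomial complexity.

*Derived quantities.* For the state of Theorem 1, $\underline D(\rho^{AB}\|\rho^A\otimes\rho^B)\lesssim1$, yet $B$ lowers the computational entropy of $A$ by almost $n$. The two usual routes to a mutual information thus disagree, and each needs its own operational justification.

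*Assumptions and advice.* We use the linearity of LPN, and do not know whether one-way functions suffice. An observer with quantum advice could hold our reference frame, so our examples do not apply to that model.

---

# Supplementary Material

| Symbol | Description |
|---|---|
| $S^\alpha_{k,\ell}$ | Entropy rate with $n^k$ copies, $n^{k\ell}$ gates and error $\alpha$ (Definition A.1) |
| $\lambda,\eta$ | Dimension and noise rate of LPN (Assumption A.2) |
| $\psi_{j,b}$ | Frame vectors on $r$ qubits (Lemma B.1) |
| $\rho_{v,p}$ | Source with hint rate $v$ and noise rate $p$ (Definition C.1) |

## Appendix A: Polynomial resources

All objects are families indexed by $n$, statements refer to large $n$, and logarithms are binary. Circuits consist of arbitrary two-qubit gates and ancillas in $|0\rangle$. They are *efficient* if their size is polynomial in $n$. A *test* is a POVM effect $\Lambda$ realized by a circuit, and $C(\Lambda)$ is its gate complexity. We write $\rho\approx_c\sigma$ if every efficient test on polynomially many copies distinguishes $\rho$ from $\sigma$ with negligible advantage.

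**Definition A.1 (Computational entropy [1]).** Let

$$S^\alpha_{k,\ell}(\rho)=n^{-k}\log\min\big\{\operatorname{Tr}\Lambda\ \big|\ \operatorname{Tr}[\Lambda\rho^{\otimes n^k}]\ge1-\alpha,\ C(\Lambda)\le n^{k\ell}\big\}.$$

Then $\underline S(\rho)=-\underline D(\rho\|\mathbb I)=\sup_{\alpha>0}\inf_\ell\limsup_kS^\alpha_{k,\ell}(\rho)$.

Here $\alpha,k,\ell$ are constants. Functions of $n$ are ordered by eventual domination, and the limits are taken in the Dedekind–MacNeille completion of this order. We use only that these limits preserve order and commute with adding a fixed function. By $X\lesssim X'$ we mean $X\le X'+n^{-c}$ for every constant $c$.

**Assumption A.2 (LPN).** There is a constant $0<\eta<1/2$ with the following property. For a uniform secret $s\in\mathbb F_2^\lambda$, polynomially many samples $(a,a\cdot s+e)$, with fresh uniform $a$ and fresh $e\sim\mathrm{Ber}(\eta)$, are indistinguishable from uniform for quantum circuits of size $\operatorname{poly}(\lambda)$. *Subexponential LPN* asks that, for some constant $\gamma_0>0$, circuits of size $2^{\lambda^{\gamma_0}}$ have advantage at most $2^{-\lambda^{\gamma_0}}$.

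We may assume $\delta<1$ and set $\lambda=\lceil n^{\delta/4}\rceil$. In the subexponential case we set $\lambda=\lceil\log^Kn\rceil$ for a large constant $K$. In both cases, LPN in dimension $\lambda$ is secure against efficient circuits, and $2^{-\Omega(\lambda)}$ is negligible. By Ref. [13] and the standard extension of stretch, there is also an efficient pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^n$. Its security proof is a hybrid argument and applies to quantum circuits.

Finally, put $r=\min\{\lambda,\lfloor q/3\rfloor\}$ and $d=2^r$. Note that $d$ is superpolynomial in $n$.

**Definition A.3 (Open and sealed states).** Let $\rho$ consist of a *header* of $h$ qubits and a classical *payload* of $L$ bits.

- It is *open* if, for every sufficiently large polynomial $m$, a circuit acting only on the headers of $\rho^{\otimes m}$ outputs all $m$ payloads with probability $1-\operatorname{negl}(n)$. The size of the circuit must be a fixed polynomial in $n$ and $m$.
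- It is *sealed* if $\rho\approx_c\sigma\otimes2^{-L}\mathbb I$ for some state $\sigma$ of the header.

**Lemma A.4.** *An open state has $\underline S(\rho)\le h$. A sealed state has $\underline S(\rho)\gtrsim L$.*

*Proof.* For an open state, let $\{\Lambda_y\}$ be the POVM on the headers that guesses the payloads. The test $\sum_y\Lambda_y\otimes|y\rangle\langle y|$ accepts $\rho^{\otimes m}$ with probability $1-\operatorname{negl}(n)$. It has trace $2^{hm}$, and size at most $m^\ell$ for a fixed $\ell$.

For a sealed state, an efficient test that accepts $\rho^{\otimes m}$ with probability at least $3/4$ accepts $(\sigma\otimes2^{-L}\mathbb I)^{\otimes m}$ with probability at least $1/2$. The latter state is at most $2^{-Lm}\mathbb I$, so the test has trace at least $2^{Lm-1}$. Hence $S^{1/4}_{k,\ell}\ge L-n^{-k}$ for all $k,\ell$. ∎

## Appendix B: Reference frames

**Lemma B.1 (Fixed vectors that look random).** *Let $N=\lfloor d^{1/10}\rfloor$. There are unit vectors $\psi_{j,b}\in\mathbb C^d$, for $1\le j\le2\lambda$ and $b\in\{0,1\}$, such that:*

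1. *$|\langle\psi_{j,0}|\psi_{j,1}\rangle|^2\le1/2$ for all $j$.*
2. *For every list of at most $N$ labels $(j_t,b_t)$ and every test with at most $N$ gates, the probability of accepting $\bigotimes_t\psi_{j_t,b_t}$ is within $(4\lambda+2)d^{-1/10}$ of its average over independent Haar-random choices of the $4\lambda$ vectors.*

*Proof.* Choose the vectors independently from the Haar measure, and put $\gamma=d^{-1/10}$. Item 1 fails with probability at most $2\lambda\cdot2^{-(d-1)}$.

Fix a list and a test. The acceptance probability $F$ is $2N$-Lipschitz in each vector. Let $F_i$ be its expectation given the first $i$ vectors. Given the first $i-1$ vectors, $F_i$ is a $2N$-Lipschitz function of the $i$-th vector with mean $F_{i-1}$. Lévy's lemma gives

$$\Pr\big[|F_i-F_{i-1}|>\gamma\big]\le2e^{-\Omega(d\gamma^2/N^2)}=2e^{-\Omega(d^{3/5})}.$$

A test with $N$ gates acts on at most $Nr+2N$ qubits. Discretizing each gate to precision $O(\gamma/N)$ gives a $\gamma$-net of such tests in operator norm, with $e^{O(N\log d)}$ elements. There are also only $e^{O(N\log d)}$ lists.

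By a union bound, with probability tending to one, $|F-\mathbb EF|\le4\lambda\gamma$ for all lists and all tests in the net. Passing to an arbitrary test costs another $2\gamma$. ∎

We fix these vectors from now on. The pairs with $j\le\lambda$ form the *first frame* and the others the *second frame*. We use the same symbols for vectors and their projectors.

We also need the following published fact [14]: for polynomial $t$, an efficient circuit prepares a state within trace distance $O(t^2/d)$ of the Haar average $\mathbb E\,\psi^{\otimes t}$. It does so by preparing $t$ copies of a binary phase state whose signs are $2t$-wise independent.

## Appendix C: The source

For $\kappa\in\mathbb F_2^\lambda$, define

$$\Psi_\kappa=\bigotimes_{j=1}^\lambda\psi_{j,\kappa_j}^{\otimes\lambda},\qquad \tau=\frac1{2\lambda}\sum_{j\le\lambda}\sum_b|j,b\rangle\langle j,b|\otimes\psi_{j,b}.$$

Let $\operatorname{rep}:\mathbb F_2^\lambda\to\mathbb F_2^{\lambda^2}$ repeat each bit $\lambda$ times.

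**Definition C.1.** For $0\le v\le1$ and $0\le p\le1/2$, draw independently

- uniform $\kappa,z,a\in\mathbb F_2^\lambda$ and uniform $M\in\mathbb F_2^{\lambda^2\times\lambda}$,
- noise $e\sim\mathrm{Ber}(\eta)^{\lambda^2}$,
- bits $\theta\sim\mathrm{Ber}(v)$ and $\nu\sim\mathrm{Ber}(p)$.

Set

$$u=M\kappa+e+\operatorname{rep}(z),\qquad B=\theta\,(a\cdot\kappa)+\nu\pmod2 .$$

The header consists of $\Psi_\kappa$ and the classical data $(M,u,a,B)$. The payload is $G(z)$. The average state is $\rho_{v,p}$.

The header has $h=\lambda^2r+\lambda^3+\lambda^2+\lambda+1\le3\lambda^3$ qubits. Let $A$ denote all registers other than $B$. The marginal $\rho^A$ does not depend on $v$ or $p$, and

$$\rho_{v,p}=\mathcal N_p[\rho_{v,0}],\qquad\rho_{v,0}=(1-v)\rho_{0,0}+v\rho_{1,0}. \tag{2}$$

A prime denotes the same construction in the second frame. The states $\tau$ and $\tau'$ count as part of the header whenever they are appended.

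**Lemma C.2 (Sealing).** *Assume LPN. If $v\le(1-2\eta)p$, then $\rho_{v,p}\otimes\tau'$ is sealed, and hence so is $\rho_{v,p}$.*

*Proof.* We first express $B$ through a noisy parity. Put

$$t=\frac{v(1-2p)}{1-2\eta},\qquad b_0=p-\eta t,\qquad b_1=p+(1-\eta)t.$$

The hypothesis gives $0\le t\le p\le1/2$, so $b_0,b_1\in[0,1]$. Draw $g=a\cdot\kappa+e'$ with $e'\sim\mathrm{Ber}(\eta)$, and then draw $B\sim\mathrm{Ber}(b_g)$. The probability of $B=1$ is then

$$(1-\eta)b_0+\eta b_1=p\ \text{ if }a\cdot\kappa=0,\qquad \eta b_0+(1-\eta)b_1=p+v(1-2p)\ \text{ if }a\cdot\kappa=1.$$

This agrees with Definition C.1.

Now fix an efficient test on $m=\operatorname{poly}(n)$ copies, indexed by $i$. We modify its input in five steps, each of which changes the acceptance probability negligibly.

*Step 1: Randomize the frames.* Given all classical random variables, the input is a product of frame vectors and basis states. Absorb the basis states into the test, whose size remains below $N$. By Lemma B.1, we may replace the fixed vectors by Haar-random ones that are shared by all copies.

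*Step 2: Shift the keys.* The Haar distribution is invariant under exchanging $\psi_{j,0}$ and $\psi_{j,1}$ for any set of $j\le\lambda$. These exchanges do not affect $\tau'$. We may therefore replace every $\Psi_{\kappa_i}$ by $\Psi_{\kappa_i+s}$, for one uniform $s\in\mathbb F_2^\lambda$, without changing the state. The strings $x_i=\kappa_i+s$ are uniform, mutually independent and independent of $s$. Copy $i$ now contains $\Psi_{x_i}$, and

$$u_i=M_ix_i+(M_is+e_i)+\operatorname{rep}(z_i),\qquad g_i=a_i\cdot x_i+(a_i\cdot s+e_i').$$

*Step 3: Apply LPN.* The terms in parentheses, with the rows of $M_i$ and the vectors $a_i$, are $m(\lambda^2+1)$ LPN samples with secret $s$. Given these samples, an efficient circuit produces the whole input up to negligible error. It draws $x_i$, $z_i$ and the labels of $\tau'$ itself, and prepares $m\lambda$ copies of each Haar-random vector using Ref. [14]. By Assumption A.2, we may replace the terms in parentheses by uniform bits. All $u_i$ and $g_i$ are then uniform and independent of the $x_i$, $z_i$, $M_i$ and $a_i$.

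*Step 4: Apply the generator.* Each $z_i$ now occurs only in the payload $G(z_i)$, and the rest of the input can be prepared efficiently. A hybrid argument over $i$ replaces all payloads by uniform strings.

*Step 5: Restore the frames.* Lemma B.1 lets us return to the fixed vectors.

The final input is $(\sigma\otimes\tau'\otimes2^{-n}\mathbb I)^{\otimes m}$. Here $\sigma$ consists of $\mathbb E_x\Psi_x$, uniform $(M,u,a)$ and an independent bit of mean $(b_0+b_1)/2$. This proves the claim. ∎

**Lemma C.3 (Opening).** *The state $\rho_{v,0}$ is open if $v\ge1/\operatorname{poly}(n)$. The state $\rho^A\otimes\tau$ is open.*

*Proof.* It suffices to recover the keys $\kappa_i$ of all $m$ copies. Indeed, $u_i+M_i\kappa_i=\operatorname{rep}(z_i)+e_i$, so majority votes give all $z_i$, and hence all payloads, except with probability $m\lambda e^{-2(1/2-\eta)^2\lambda}$.

*Comparing keys.* Consider the blocks $\psi_{j,b}^{\otimes\lambda}$ and $\psi_{j,b'}^{\otimes\lambda}$ of two copies. Pair their registers, and let $P$ project every pair onto its symmetric subspace. Coherent swap tests implement the unitary $P\otimes\mathbb I+(\mathbb I-P)\otimes X$ on the two blocks and an ancilla.

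If $b=b'$, the blocks lie in the range of $P$. If $b\neq b'$, they have weight at most $(3/4)^\lambda$ there, by Lemma B.1. The unitary therefore writes $b+b'$ into the ancilla and leaves the blocks unchanged, up to a vector of norm at most $\sqrt2(3/4)^{\lambda/2}$.

These errors add under composition. Comparing every block with the corresponding block of the first copy yields all differences $\kappa_i+\kappa_1$, with total error $O(m\lambda(3/4)^{\lambda/2})$. This is negligible.

*Using the bit $B$.* For $\rho_{v,0}$, every copy $i\ge2$ with $B_i=1$ gives the correct equation

$$a_i\cdot\kappa_1=1+a_i\cdot(\kappa_i+\kappa_1).$$

Fix $\Delta\ne0$. Copy $i$ excludes the false solution $\kappa_1+\Delta$ if $a_i\cdot\Delta=1$, $a_i\cdot\kappa_i=1$ and $\theta_i=1$. This happens with probability $v/4$, independently for each $i$. For $m\ge1+8\lambda/v$, the solution is thus unique except with probability $2^\lambda e^{-2\lambda}$. Gaussian elimination finds $\kappa_1$, and with it all keys.

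*Using the catalyst.* Among $m\ge8\lambda^2$ copies of $\tau$, each label $(j,0)$ occurs at least $\lambda$ times, except with probability $\lambda e^{-\Omega(\lambda)}$. The corresponding registers form $\Psi_0$. Comparing every copy of $\rho^A$ with $\Psi_0$ gives the keys directly. ∎

## Appendix D: Separations

The bound $8\lambda^3\le n^\delta$ holds for large $n$, and $8\lambda^3$ bounds every header below. In the subexponential case, $8\lambda^3$ is polylogarithmic.

*Proof of Theorem 1.* Take $v=(1-2\eta)n^{-c}$, $\rho^{AB}=\rho_{v,0}$, $\rho_0=\rho_{0,0}$ and $\rho_1=\rho_{1,0}$. By Lemma C.3, $\rho^{AB}$ is open. By Lemma C.2, $\rho_{v,p}$ is sealed for $n^{-c}\le p\le1/2$, and so is $\rho_{0,0}$. Discarding a header bit preserves being sealed, so $\rho^A$ is sealed too. Items 1–4 follow from Lemma A.4 and (2).

Each frame vector can be prepared with $O(4^r)$ gates, so the states have complexity $\operatorname{poly}(n)4^r\le2^q$. They are classical outside the $\lambda^2r$ qubits that hold $\Psi_\kappa$. ∎

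*Proof of Theorem 2.* The state $\tau$ has $r+\lceil\log2\lambda\rceil\le q$ qubits, so item 1 follows from Lemmas C.3 and A.4.

For item 2, let $\mu_1=\rho^A\otimes\tau'$ and $\mu_2=(\rho^A)'\otimes\tau$. Each is sealed by Lemma C.2, applied with the frames exchanged for $\mu_2$. Their product is a reordering of $(\rho^A\otimes\tau)\otimes((\rho^A)'\otimes\tau')$, which is open by Lemma C.3.

For the last statement, any $\tau$ on $O(\log n)$ qubits can be prepared efficiently. Given a test $\Lambda$ for $(\rho\otimes\tau)^{\otimes m}$, prepare $\tau^{\otimes m}$ inside the circuit. This gives a test for $\rho^{\otimes m}$ with the same acceptance probability. Its trace is $\operatorname{Tr}[\Lambda(\mathbb I\otimes\tau^{\otimes m})]\le\operatorname{Tr}\Lambda$. Hence $S^\alpha_{k,\ell+1}(\rho)\le S^\alpha_{k,\ell}(\rho\otimes\tau)$ for large $k$. ∎

*Proof of Corollary 4.* Low states are open and high states are sealed. Write a purification of $\rho^{\otimes m}$ as $\sum_y\sqrt{p_y}|y\rangle|\chi_y\rangle$. Here $y$ collects the payloads, and $\chi_y$ lives on the headers and a reference that contains a copy of $y$.

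For an open state, let $V$ be a unitary implementation of the guessing circuit, with failure probability $\varepsilon$. Let $W$ apply $V$, add the guess to the payloads, and apply $V^\dagger$. It maps the purification to within norm distance $2\sqrt\varepsilon$ of $|0\rangle\sum_y\sqrt{p_y}|\chi_y\rangle$, with all ancillas back in $|0\rangle$. The encoder applies $W$ and keeps only the headers. The decoder appends zeros and applies $W^\dagger$.

For a sealed state, a scheme with entanglement fidelity at least $1/2$ reproduces the payloads with probability at least $1/2$. This event can be tested efficiently, by copying the payloads beforehand. So the scheme also reproduces uniform payloads, independent of the headers, with probability at least $1/4$. A uniform $nm$-bit string can be recovered from $t$ qubits with probability at most $2^{t-nm}$. Hence $t\ge nm-2$. ∎

*Proof of Corollary 5.* The replacement is an efficient isometry. It maps $\sigma\otimes2^{-L}\mathbb I$ to the product of Alice's header and $L$ fully dephased ebits, which is separable. The image of a sealed state is therefore indistinguishable from a separable state.

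We use two results of Ref. [1]. Indistinguishable states have $\underline D\simeq0$ (Corollary F.4). Moreover, $\underline E_D\lesssim\underline R$ for states on polynomially many qubits (Corollary K.6), where $\underline R$ is the infimum of $\underline D(\cdot\|\sigma)$ over $\sigma\ge0$ whose partial transpose has trace norm at most one. Together they give $\underline E_D\simeq\underline R\simeq0$ for sealed states.

For an open state, Alice recovers the payloads from her headers and undoes the phases. This yields $L\ge n$ ebits per copy with negligible error. ∎

## Appendix E: Computational Fannes inequality

Call an operator *block diagonal* if it has the form $X=\sum_x|x\rangle\langle x|\otimes X_x$, where $x\in\{0,1\}^{n-w}$ and $w=O(\log n)$. We first turn a test on many copies into an observable on one copy.

**Lemma E.1.** *Let $\rho$ be block diagonal. Let $\Lambda$ be an efficient test on $m=\operatorname{poly}(n)$ copies with $\operatorname{Tr}[\Lambda\rho^{\otimes m}]\ge3/4$ and $\operatorname{Tr}\Lambda=2^{mR}$. There is a block-diagonal $H\ge0$ with*

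$$\operatorname{Tr}2^{-H}=1,\qquad\operatorname{Tr}[\rho H]\le R+O(n/\sqrt m).$$

*For every $\xi\ge1/\operatorname{poly}(n)$, an efficient circuit maps $x$ to a Hermitian matrix within Frobenius distance $\xi$ of $H_x$, except with probability $4^{-n}$.*

*Proof.* Fill all but one of the $m$ input slots of $\Lambda$ with pure states $|x\rangle|\phi\rangle$, and dephase the first $n-w$ qubits of the remaining slot. This gives a block-diagonal single-copy effect, which we call a *restriction*. Restrictions are efficient, because each filler needs $O(n+4^w)$ gates. Let $\mathcal K$ be their convex hull, which is compact.

Put $\gamma=1/(4m)$ and minimize

$$\Gamma(\beta,E)=\log\operatorname{Tr}2^{\beta E}-\beta\operatorname{Tr}[\rho E]+\beta\gamma$$

over $\beta\ge0$ and $E\in\mathcal K$. Since $\Gamma\ge\beta\gamma$ and $\Gamma(0,E)=n$, a minimizer exists and has $\beta\le4nm$. For this minimizer, let $\pi=2^{\beta E}/\operatorname{Tr}2^{\beta E}$ and $H=-\log\pi$.

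For any $E'\in\mathcal K$ and $t\ge0$, the operator $\beta E+tE'$ is $\beta+t$ times an element of $\mathcal K$. Differentiating at $t=0$ gives

$$\operatorname{Tr}[\pi E']\ge\operatorname{Tr}[\rho E']-\gamma. \tag{3}$$

If $\beta>0$, stationarity in $\beta$ gives equality for $E'=E$. In either case $\beta\operatorname{Tr}[\rho E]\ge\beta\operatorname{Tr}[\pi E]$, and therefore

$$\operatorname{Tr}[\rho H]\le\operatorname{Tr}[\pi H]=S(\pi). \tag{4}$$

Both $\rho$ and $\pi$ are mixtures of allowed fillers. Replacing $\rho$ by $\pi$ one slot at a time and applying (3) gives

$$\operatorname{Tr}[\Lambda\pi^{\otimes m}]\ge3/4-m\gamma=1/2.$$

Measuring $H$ on $\pi$ gives an outcome above $n+t$ with probability at most $2^{-t}$, so its variance is $O(n^2)$. By Chebyshev's inequality, the eigenvalues of $\pi^{\otimes m}$ that exceed $2^{-mS(\pi)+O(n\sqrt m)}$ have total weight at most $1/4$. Thus

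$$\tfrac12\le2^{-mS(\pi)+O(n\sqrt m)}\operatorname{Tr}\Lambda+\tfrac14.$$

Together with (4), this proves the bound on $\operatorname{Tr}[\rho H]$.

It remains to compute $H_x=(\log\operatorname{Tr}2^{\beta E})\mathbb I-\beta E_x$. The operator $E$ is an average of restrictions and has at most $4^n$ entries. By Hoeffding's inequality and a union bound, some average of $O(n(1+\beta2^w/\xi)^2)$ restrictions approximates every block $\beta E_x$ to Frobenius distance $\xi/3$.

Hardwire these restrictions, together with approximations of $\beta$ and $\log\operatorname{Tr}2^{\beta E}$. The entries of the block $x$ of a restriction are linear combinations of its acceptance probabilities on $O(4^w)$ fixed states $|x\rangle|\phi\rangle$. Polynomially many repetitions estimate them to the required accuracy, with total failure probability at most $4^{-n}$. ∎

*Proof of Theorem 3.* We may assume $\epsilon\ge2^{-n}$, since this changes the bound negligibly. Fix a constant $c>0$ and put $\xi=n^{-c-1}$. Take any $\ell$ and any $k\ge2c+4$. Apply Lemma E.1 to an optimal test for $R=S^{1/4}_{k,\ell}(\rho)$. This gives $\operatorname{Tr}[\rho H]\le R+O(\xi)$.

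*Truncation.* Set

$$t_-=\log\frac1{1-\epsilon},\qquad t_+=n+\log\frac1\epsilon,\qquad f(t)=\min\{\max\{t,0\}+t_-,\ t_+\}.$$

Then $f$ takes values in $[t_-,t_+]\subseteq[0,2n]$, and

$$\operatorname{Tr}2^{-f(H)}\le2^{-t_-}\operatorname{Tr}2^{-H}+2^{n-t_+}=1.$$

*Measurement.* Read $x$, estimate $H_x$, and diagonalize the estimate. Measure the remaining $w$ qubits in its eigenbasis, and output the value $\zeta\in[t_-,t_+]$ of $f$ at the observed eigenvalue. This is efficient because $2^w$ is polynomial.

The function $f$ is 1-Lipschitz, also as a map on Hermitian matrices in Frobenius norm. With suitable numerical precision, the procedure therefore measures an observable within operator distance $\xi$ of $f(H_x)$, except with probability $4^{-n}$. Writing $\omega$ for the maximally mixed state, we obtain

$$\mathbb E_\rho\,\zeta\le R+t_-+O(\xi),\qquad\mathbb E_\omega\,2^{-\zeta}\le2^{-n+\xi}+4^{-n}\le2^{-n+2\xi}. \tag{5}$$

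Accepting with probability $(\zeta-t_-)/(t_+-t_-)$ is an efficient single-copy test. The hypothesis of the theorem and (5) give

$$\mathbb E_{\rho'}\zeta\le R+t_-+\epsilon(t_+-t_-)+O(\xi)=R+\epsilon n+h_2(\epsilon)+O(\xi). \tag{6}$$

*A test for $\rho'$.* Measure each of $m'=n^{k'}$ copies, and accept if $\sum_i\zeta_i\le m'\vartheta$, where $\vartheta=\mathbb E_{\rho'}\zeta+\xi$. For large $k'$, this test $\Lambda'$ has size at most $m'^2$. By Hoeffding's inequality, it accepts $\rho'^{\otimes m'}$ with probability tending to one. By Markov's inequality and (5),

$$\operatorname{Tr}\Lambda'=2^{nm'}\Pr_\omega\Big[\sum_i\zeta_i\le m'\vartheta\Big]\le2^{nm'}2^{m'\vartheta}\big(\mathbb E_\omega2^{-\zeta}\big)^{m'}\le2^{m'(\vartheta+2\xi)}.$$

With (6), for every constant $\alpha>0$ and all large $k'$,

$$S^\alpha_{k',2}(\rho')\le S^{1/4}_{k,\ell}(\rho)+\epsilon n+h_2(\epsilon)+n^{-c}.$$

Take the limits of Definition A.1 first on the left, and then in $k$ and $\ell$ on the right. This gives $\underline S(\rho')\le\underline S(\rho)+\epsilon n+h_2(\epsilon)+n^{-c}$. Since $c$ was arbitrary, the theorem follows. ∎
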